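# The Realizability of the Levi and Harper Identities in Epistemic Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when iterated revision and iterated contraction can be defined from each other. We consider epistemic spaces over a finite signature with at least two atoms, where every state has consistent beliefs and a fixed plausibility order, and where both kinds of operators exist. Under the Darwiche–Pearl postulates, we characterize the spaces in which a Levi identity yields exactly the revision operators, and those in which a Harper identity yields exactly the contraction operators. Each identity is realizable in some finite space. Both are realizable if and only if all plausibility orders are carried by the same infinite number of states, and they are never inverse to each other. The second Darwiche–Pearl postulate is the sole obstacle: for every set of the other three, some finite space has mutually inverse identities.

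## 1 Introduction

In AGM theory (Alchourrón, Gärdenfors, and Makinson 1985), revision and contraction determine each other. The identities of Levi (1977) and Harper (1976) are mutually inverse bijections between the two classes of operators (Makinson 1987). Iterated change requires epistemic states in place of belief sets (Darwiche and Pearl 1997), and there the correspondence can fail. Konieczny and Pino Pérez (2017) showed that the Levi identity may miss revision operators. Sauerwald and Thimm (2024) found epistemic spaces in which only one kind of operator exists, and named the interrelation of the two kinds as an open problem.

These counterexamples leave open whether a better representation of states, or a better pair of identities, restores the correspondence. We treat this as a realizability problem: we ask which spaces admit *any* expansion and intersection of states for which the identities work. In the setting stated in the abstract, the contributions are the following.

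- [Realizability of Each Identity] Under the Darwiche–Pearl postulates, each identity is characterized by a condition on numbers of states. The smallest space for the Harper identity is that of total preorders. We also determine the smallest space for the Levi identity. Over two atoms, these have 75 and 195 states.
- [Interdefinability] If the second Darwiche–Pearl postulate (DP2) is imposed, both identities are realizable exactly when all orders are carried by the same infinite number of states. Even then, they are not inverse to each other.
- [Finite Spaces] Under (DP2), no finite space allows each class to be obtained from the other by definitions that call the other operator once, on the same state and the negated input. This holds even if only the resulting beliefs have to agree.
- [The Role of (DP2)] A set of Darwiche–Pearl postulates admits mutually inverse identities in some space if and only if it omits (DP2).

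All proofs are given in the supplementary material.

## 2 Propositional Logic, Orders and Levels

Let $\Omega$ be the set of interpretations over a finite signature with at least two atoms, so $n=|\Omega|\ge4$. Formulas are identified with their sets of models. An *input* is a non-empty set $A\subseteq\Omega$, and $\overline A=\Omega\setminus A$.

An *order* on a set is a total preorder on it. Unless stated otherwise, the set is $\Omega$. We write an order $P$ as the list $\langle L_1,\dots,L_k\rangle$ of its levels, starting with the most plausible level $\operatorname{bot}(P)=L_1$. The set of $P$-minimal elements of $A$ is $\min(A,P)$, and $P|_Y$ is the restriction of $P$ to $Y$. The number of orders on $k$ elements is $F_k$.

A *split* is a triple $(N,K,R)$ where $N,K\subseteq\Omega$ are disjoint and non-empty, and $R$ is an order on the remaining, possibly empty, set of worlds. Expressions such as $\langle N,K,R\rangle$ denote concatenation. If $\operatorname{bot}(Q)=N$ and $K\cap N=\emptyset$, we put
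$$Q{\downarrow}K=\langle N\cup K,\ Q|_{\overline{N\cup K}}\rangle .$$
Cardinalities may be infinite, and we use the axiom of choice.

## 3 Epistemic Spaces, Iterated Revision and Iterated Contraction

An epistemic space (Schwind, Konieczny, and Pino Pérez 2022) is a non-empty set $\mathcal E$ of states, each with a consistent belief set. We write $[\![\Psi]\!]$ for the models of the beliefs of $\Psi$.

**Definition 1.** An *ordered epistemic space* $\mathbb E$ is an epistemic space together with a faithful assignment, i.e., a map $o$ from states to orders with $\operatorname{bot}(o(\Psi))=[\![\Psi]\!]$. We say that $\Psi$ *carries* $o(\Psi)$. The space is *full* if every order is carried by some state.

For a set $\mathcal X$ of orders, $\mathcal E[\mathcal X]$ is the set of states carrying an order in $\mathcal X$, and $m(\mathcal X)$ is its cardinality. We use the same notation for single orders. The number of states $\Psi$ with $[\![\Psi]\!]=B$ is $t(B)$.

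The iteration postulates relate a prior order $P$, an input $A$ and a posterior order $Q$:

- **(DP1)** If $x,y\in A$, then $x\le_P y$ iff $x\le_Q y$.
- **(DP2)** If $x,y\notin A$, then $x\le_P y$ iff $x\le_Q y$.
- **(DP3)** If $x\in A$, $y\notin A$ and $x<_P y$, then $x<_Q y$.
- **(DP4)** If $x\in A$, $y\notin A$ and $x\le_P y$, then $x\le_Q y$.

Throughout, $S$ is a set of these postulates, and $P\to_A Q$ means that all members of $S$ hold.

**Definition 2.** An *$S$-revision* $\star$ and an *$S$-contraction* $\div$ for $\mathbb E$ assign states $\Psi\star A$ and $\Psi\div\overline A$ to each state $\Psi$ and input $A$, such that, respectively,
$$[\![\Psi\star A]\!]=\min(A,o(\Psi))\quad\text{and}\quad o(\Psi)\to_A o(\Psi\star A),$$
$$[\![\Psi\div\overline A]\!]=[\![\Psi]\!]\cup\min(A,o(\Psi))\quad\text{and}\quad o(\Psi)\to_A o(\Psi\div\overline A).$$
The sets of these operators are $\mathrm{Rev}_S$ and $\mathrm{Con}_S$. We call $\mathbb E$ an *$S$-space* if both sets are non-empty.

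The two equations are the usual semantic descriptions of AGM revision and AGM contraction. For revision, (DP1)–(DP4) are the semantic forms of the postulates of Darwiche and Pearl (1997). For contraction, they are the counterparts given by Chopra et al. (2008) and Konieczny and Pino Pérez (2017). Note that equivalent inputs lead to the same state, and that revision by a contradiction and contraction by a tautology are left out.

**Proposition 3.** *Every full space is an $S$-space. If (DP2) is in $S$, then every $S$-space is full.*

The assignment has to be fixed for our question to be non-trivial. Each operator determines its assignment, and both identities preserve it. The linear contractions of Sauerwald and Thimm (2024) satisfy (DP1)–(DP4), but use only one order per belief set. By Proposition 3, no revision satisfying (DP2) shares their assignment. If assignments were allowed to vary, interdefinability would already fail for this reason.

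## 4 Realizability of the Levi Identity

We require of an expansion only that it acts correctly on beliefs.

**Definition 4 (Levi Realizability).** An *expansion* assigns to each $\Phi$ and $A$ with $[\![\Phi]\!]\cap A\ne\emptyset$ a state $\Phi+A$ with models $[\![\Phi]\!]\cap A$. It turns a contraction $\div$ into the operator $\mathsf L_+(\div)$ given by
$$\Psi\star A=(\Psi\div\overline A)+A .$$
The *Levi identity is realizable* in an $S$-space if $\mathsf L_+(\mathrm{Con}_S)=\mathrm{Rev}_S$ for some expansion $+$.

The next notion is more liberal. It may inspect the prior state and the input, and it may also produce operators outside the intended class.

**Definition 5 (Reducibility).** *Revision is reducible to contraction* if there is a function $f$ such that for every $\star\in\mathrm{Rev}_S$ some $\div\in\mathrm{Con}_S$ satisfies
$$\Psi\star A=f(\Psi,A,\Psi\div\overline A)\quad\text{for all }\Psi,A.$$
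*Contraction is reducible to revision* if the same holds with the roles exchanged, using $\Psi\div\overline A=g(\Psi,A,\Psi\star A)$.

For a split $(N,K,R)$, let $X(N,K,R)$ be the set of orders $Q$ with $\operatorname{bot}(Q)=N$ and $Q{\downarrow}K=\langle N\cup K,R\rangle$. If (DP2) is in $S$, we also require that $K$ lies within one level of $Q$. In that case, if $R$ has $\ell$ levels, there are $2\ell+1$ such orders: $K$ joins a level of $R$ or forms a new level.

**Theorem 6.** *Let $S$ contain (DP1) and (DP2), and let $\mathbb E$ be an $S$-space. The following are equivalent:*

*(I) The Levi identity is realizable in $\mathbb E$.*

*(II) Revision is reducible to contraction in $\mathbb E$.*

*(III) $\mathbb E$ satisfies*

**(ZL)** $\ m(\langle N\cup K,R\rangle)\ge m(X(N,K,R))$ *for every split $(N,K,R)$.*

*The implication from (III) to (I) does not need (DP1).*

Condition (ZL) says that the contracted state has room to record where the revision will place the formerly believed worlds $K$.

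**Example 7.** Let $\mathbb E_{\mathrm{tpo}}$ be the space whose states are the orders themselves, and name the worlds over two atoms $1,2,3,4$. Take $\Psi=\langle1,2,34\rangle$ and $A=\{2,3,4\}$. Under all four postulates, contraction by $\overline A$ must give $\langle12,34\rangle$. Revision by $A$ may give $\langle2,1,34\rangle$, $\langle2,134\rangle$ or $\langle2,34,1\rangle$. So (ZL) fails.

Finitely many additional states remove this defect. Let $e(j,\ell)$ be the number of ways to extend an order with $\ell$ levels to $j$ further elements.

**Proposition 8.** *Let $S$ contain (DP1) and (DP2). If the Levi identity is realizable in an $S$-space, then*
$$m(\langle B,R\rangle)\ge e(|B|-1,\ell)$$
*whenever $R$ has $\ell$ levels. It is realizable in the space $\mathbb E_{\mathrm{Levi}}$ where equality always holds. This space has $(2^n-1)F_{n-1}$ states.*

## 5 Realizability of the Harper Identity

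The Harper identity intersects two belief sets. Its counterpart for states is a binary operation.

**Definition 9 (Harper Realizability).** A *meet* is a map $\sqcap:\mathcal E\times\mathcal E\to\mathcal E$ with $[\![\Psi\sqcap\Phi]\!]=[\![\Psi]\!]\cup[\![\Phi]\!]$. It turns a revision $\star$ into the operator $\mathsf H_\sqcap(\star)$ given by
$$\Psi\div\overline A=\Psi\sqcap(\Psi\star A).$$
The *Harper identity is realizable* in an $S$-space if $\mathsf H_\sqcap(\mathrm{Rev}_S)=\mathrm{Con}_S$ for some meet $\sqcap$.

No algebraic laws are imposed on a meet.

**Theorem 10.** *Let $S$ contain (DP2), and let $\mathbb E$ be an $S$-space. The following are equivalent:*

*(I) The Harper identity is realizable in $\mathbb E$.*

*(II) Contraction is reducible to revision in $\mathbb E$.*

*(III) $\mathbb E$ satisfies*

**(ZH)** $\ m(\langle N\cup K,R\rangle)\le m(\langle N,K,R\rangle)$ *for every split $(N,K,R)$.*

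**Example 11.** The space $\mathbb E_{\mathrm{tpo}}$ satisfies (ZH). By Proposition 3, it is the smallest space realizing the Harper identity under (DP2). Next, consider ranking functions $\Omega\to\mathbb N$ with minimum $0$ (Spohn 1988). The flat order $\langle\Omega\rangle$ is carried by one of them, and every other order by countably infinitely many. Hence (ZH) holds, and (ZL) fails exactly at the splits with $N\cup K=\Omega$.

## 6 Consequences for the Interdefinability of Iterated Change

We distinguish two strengths of the classical correspondence.

**Definition 12.** Revision and contraction are *interdefinable* in an $S$-space if both identities are realizable. They are *strongly interdefinable* if, in addition, $\mathsf L_+$ and $\mathsf H_\sqcap$ can be chosen inverse to each other.

The following is our main result.

**Theorem 13.** *Let $S$ contain (DP2), and let $\mathbb E$ be an $S$-space. The following are equivalent:*

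*(I) Revision and contraction are interdefinable in $\mathbb E$.*

*(II) Each of them is reducible to the other in $\mathbb E$.*

*(III) There is an infinite cardinal $\kappa$ with $m(P)=\kappa$ for every order $P$.*

*Moreover, if $\sqcap$ realizes the Harper identity, then $\mathsf H_\sqcap$ is not injective. Hence revision and contraction are not strongly interdefinable in $\mathbb E$.*

**Example 14.** Ranking functions without the normalization to minimum $0$ satisfy (III). So does the space of non-empty finite stacks of orders, where a stack carries its top element.

Reducibility asks for equality of states, although only beliefs can be observed. For finite spaces, weakening this demand does not help. Call two operators *indistinguishable* if, from every state, they yield the same beliefs after every sequence of at most three inputs.

**Theorem 15.** *Let $S$ contain (DP2), and let $\mathbb E$ be a finite $S$-space. There are no functions $f,g$ with both of the following properties:*

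*(I) Every $S$-revision is indistinguishable from $(\Psi,A)\mapsto f(\Psi,A,\Psi\div\overline A)$ for some $S$-contraction $\div$.*

*(II) Every $S$-contraction is indistinguishable from $(\Psi,\overline A)\mapsto g(\Psi,A,\Psi\star A)$ for some $S$-revision $\star$.*

Without (DP2), the classical correspondence can be recovered.

**Theorem 16.** *Let $S$ omit (DP2), and let $\mathbb E$ be an $S$-space.*

*(I) Let $S=\emptyset$. The Levi identity is realizable iff $t(N)\le t(B)$ for all non-empty $N\subseteq B$. The Harper identity is realizable iff $t(N)\ge t(B)$ for all non-empty $N\subseteq B$. Interdefinability and strong interdefinability both hold iff $t$ is constant on non-empty sets.*

*(II) Let $S\neq\emptyset$, and let $\mathbb E$ be finite and full. Interdefinability and strong interdefinability both hold iff $\mathbb E$ satisfies*

**(ZE)** $\ m(\langle N\cup K,R\rangle)=m(X(N,K,R))$ *for every split $(N,K,R)$.*

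The operations constructed for (I) do not depend on $o$. Thus (I) also covers plain AGM operators when no assignment is fixed.

**Example 17.** Take as states the pairs $(B,T)$ of a non-empty set $B\subseteq\Omega$ and an order $T$, with $o(B,T)=\langle B,T|_{\overline B}\rangle$. This space is finite and full. If $S$ omits (DP2), both sides of (ZE) count the orders $T$ that extend $R$. Also, $t$ is constant. The identities use
$$(B,T)+A=(B\cap A,T),\qquad (B,T)\sqcap(B',T')=(B\cup B',T').$$

**Corollary 18.** *For a set $S$ of Darwiche–Pearl postulates, the following are equivalent:*

*(I) Revision and contraction are strongly interdefinable in some $S$-space.*

*(II) They are interdefinable in some finite $S$-space.*

*(III) $S$ omits (DP2).*

Sauerwald and Thimm (2024) obtain more contractions than revisions from a space that has no revisions at all. Either class can be the larger one even when both are non-empty.

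**Corollary 19.** *Let $S$ contain (DP1) and (DP2). Then $|\mathrm{Rev}_S|>|\mathrm{Con}_S|>0$ in $\mathbb E_{\mathrm{tpo}}$, and $|\mathrm{Con}_S|>|\mathrm{Rev}_S|>0$ in $\mathbb E_{\mathrm{Levi}}$.*

Finally, the characterizations extend to logics such as first-order logic, provided that each order is described by finitely many sentences.

**Proposition 20.** *Let $\Omega$ be any set with a Boolean algebra of subsets that has three disjoint non-empty members. Restrict inputs to this algebra, and orders to those with finitely many levels, all in the algebra. If $S$ contains (DP1) and (DP2), then Proposition 3 and Theorems 6, 10 and 13 remain true.*

## 7 Conclusion and Discussion

We characterized the ordered epistemic spaces in which Darwiche–Pearl revision and contraction are interdefinable. We close with the reason for the obstruction, the relation to earlier work, and the remaining questions.

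**The Obstruction.** The Levi identity requires at least as many ignorant states as there are states with any given belief set. Under (DP2), the Harper identity requires each single order to be carried by at least as many states as there are ignorant states. Since several orders share a belief set, only infinite cardinals meet both demands. That (DP2) conflicts with identifying states and belief sets is well known (Lehmann 1995). For interdefinability, no finite enrichment of the states is enough.

**Earlier Extensions of the Identities.** Nayak et al. (2006) and Chandler and Booth (2019) study Levi identities for particular operators. Booth and Chandler (2019) introduce TeamQueue combinators, which turn Darwiche–Pearl revisions into contractions satisfying the corresponding postulates. On the level of orders, the meet in our proof of Theorem 10 is one of these combinators. Our theorems concern all possible expansions and meets, and ask that the whole class of operators be reached. The first half of Corollary 19 recovers the negative result of Konieczny and Pino Pérez (2017). Schwind, Konieczny, and Pino Pérez (2026) compare different spaces by their expressiveness, whereas we compare two classes of operators within one space.

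**Origins of the Constructions.** Proposition 3 uses natural revision (Boutilier 1996) and builds orders level by level from the flat one, as Liberatore (2025) does. Example 17 draws on the background orders of Areces and Becher (2001) and on the linear operators of Sauerwald and Thimm (2024). Here the background order is part of the state and may change.

**Future Work and Open Problems.** For non-empty $S$ without (DP2), our criterion covers only finite full spaces. We have not treated definitions that call the other operator several times. In particular, we do not know whether a finite space can have the same positive number of revisions and contractions under all four postulates. Orders with infinitely many levels also remain to be studied.

## A Supplementary Material

### A.1 Background

For an order $P$ and an input $A$, the permitted posterior orders for revision and contraction are
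$$r(P,A)=\{Q\mid \operatorname{bot}(Q)=\min(A,P),\ P\to_AQ\},$$
$$c(P,A)=\{Q\mid \operatorname{bot}(Q)=\operatorname{bot}(P)\cup\min(A,P),\ P\to_AQ\}.$$
Definition 2 constrains each pair $(\Psi,A)$ separately. Therefore
$$\mathrm{Rev}_S=\prod_{\Psi,A}\mathcal E[r(o(\Psi),A)],\qquad \mathrm{Con}_S=\prod_{\Psi,A}\mathcal E[c(o(\Psi),A)].\tag{1}$$

**Lemma 21.** *In an $S$-space, the following hold, where $\Psi$ and $A$ range over all states and inputs and $P=o(\Psi)$.*

*(a) An expansion realizes the Levi identity iff $\Phi\mapsto\Phi+A$ always maps $\mathcal E[c(P,A)]$ onto $\mathcal E[r(P,A)]$.*

*(b) A meet realizes the Harper identity iff $\Phi\mapsto\Psi\sqcap\Phi$ always maps $\mathcal E[r(P,A)]$ onto $\mathcal E[c(P,A)]$.*

*(c) If revision is reducible to contraction, then always $m(r(P,A))\le m(c(P,A))$. If contraction is reducible to revision, the reverse inequality always holds.*

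*Proof.* All factors in (1) are non-empty, so every element of a factor is a value of some operator. The maps $\mathsf L_+$, $\mathsf H_\sqcap$ and the reductions act coordinatewise. The image of a product under such a map is the product of the images. It equals (contains) a non-empty product iff this is so in each coordinate. ∎

**Lemma 22.** *Let $N=\min(A,P)$ and $K=\operatorname{bot}(P)\setminus A$. Then $K=\operatorname{bot}(P)\setminus N$, and the following hold.*

*(a) If $K=\emptyset$, then $r(P,A)=c(P,A)$.*

*(b) Let $K\ne\emptyset$ and $\operatorname{bot}(Q)=N$. Then $Q\in r(P,A)$ iff $Q{\downarrow}K\in c(P,A)$ and, in case (DP2) is in $S$, also $\min(\overline A,Q)=K$.*

*(c) The order $Q_0=\langle N,P|_{\overline N}\rangle$ is in $r(P,A)$, and $Q_0{\downarrow}K$ is in $c(P,A)$.*

*Proof.* The set $\operatorname{bot}(P)\cap A$ is either empty or equal to $N$. Hence $K=\operatorname{bot}(P)\setminus N$ and $\operatorname{bot}(P)\cup N=N\cup K$. This gives (a).

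For (b), the orders $Q$ and $Q{\downarrow}K$ agree outside $K$. So only pairs with a member in $K$ need to be considered.

- (DP1) does not concern such pairs, as $K\subseteq\overline A$.
- The premise of (DP3) is false for $y\in K$, as $K\subseteq\operatorname{bot}(P)$.
- The premise of (DP4) with $y\in K$ forces $x\in N$. The conclusion then holds in both orders.
- Since $K=\min(\overline A,P)$, (DP2) for such pairs says exactly that $K$ is the minimum of $\overline A$ in the posterior order. For $Q{\downarrow}K$ this is automatic.

For (c), $Q_0$ agrees with $P$ on $A$ and on $\overline N\supseteq\overline A$, and it puts $N$ strictly below all other worlds. So all four postulates hold. Now apply (a) or (b). ∎

The necessity proofs under (DP2) rest on two inputs.

**Lemma 23.** *Let $S$ contain (DP2), let $(N,K,R)$ be a split, and let $P=\langle K,N,R\rangle$.*

*(a) $r(P,N)=\{\langle N,K,R\rangle\}$ and $c(P,N)=\{\langle N\cup K,R\rangle\}$.*

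*(b) Let $\mathcal R=\{R\}$ if (DP1) is in $S$, and otherwise let $\mathcal R$ consist of all orders on $\overline{N\cup K}$. Then*
$$c(P,\overline K)=\{\langle N\cup K,R'\rangle\mid R'\in\mathcal R\},\qquad r(P,\overline K)=\bigcup_{R'\in\mathcal R}X(N,K,R').$$

*Proof.* In (a), the bottom level is prescribed and (DP2) fixes the rest. Both sets are non-empty by Lemma 22(c).

In (b), the minimum of the input $\overline K$ is $N$. The postulates (DP3) and (DP4) are vacuous, because $K$ is the bottom of $P$. (DP2) says that $K$ lies within one level. (DP1) says that the posterior order restricts to $\langle N,R\rangle$ on $\overline K$. ∎

### A.2 Proofs

**Proof of Proposition 3.** In a full space, all factors in (1) are non-empty by Lemma 22(c).

Conversely, let $\mathbb E$ be an $S$-space with (DP2) in $S$. By Lemma 23(a), merging the first two levels of a carried order gives a carried order. Hence $\langle\Omega\rangle$ is carried. Given $\langle L_1,\dots,L_k\rangle$, start from a state carrying $\langle\Omega\rangle$ and revise by $L_k,\dots,L_1$ in turn. After revision by $L_i$, the order is
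$$\langle L_i,\dots,L_k,\ L_1\cup\dots\cup L_{i-1}\rangle,$$
with the last entry omitted for $i=1$. Indeed, each input lies within one level and so becomes the new bottom, while (DP2) preserves the order of the other worlds. The final state carries the given order. ∎

**Proof of Theorem 6.** (I) implies (II) by definition. The space is full by Proposition 3, so (II) implies (III) by Lemmas 21(c) and 23(b).

Assume (III), with only (DP2) required to be in $S$. For an input $A$ and a split with $N\subseteq A$ and $K\subseteq\overline A$, let
$$X_A(N,K,R)=\{Q\in X(N,K,R)\mid \min(\overline A,Q)=K\}.$$
This set contains $\langle N,K,R\rangle$. By fullness and (ZL), we can choose a surjection
$$\mathcal E[\langle N\cup K,R\rangle]\longrightarrow\mathcal E[X_A(N,K,R)].$$
If $[\![\Phi]\!]$ meets both $A$ and $\overline A$, then $\Phi$ and $A$ determine such a split, and we let $\Phi+A$ be the image of $\Phi$. If $[\![\Phi]\!]\subseteq A$, we let $\Phi+A=\Phi$. This defines an expansion.

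Now let $P$ and $A$ be given, with $N,K$ as in Lemma 22. If $K=\emptyset$, expansion by $A$ is the identity on $\mathcal E[c(P,A)]=\mathcal E[r(P,A)]$. Otherwise, Lemma 22(b) gives
$$r(P,A)=\bigcup\{X_A(N,K,R)\mid\langle N\cup K,R\rangle\in c(P,A)\}.$$
In both cases, expansion by $A$ maps $\mathcal E[c(P,A)]$ onto $\mathcal E[r(P,A)]$. Lemma 21(a) yields (I). ∎

**Proof of Proposition 8.** A new element either joins one of $\ell$ levels or forms a new level in one of $\ell+1$ places. Hence $e(0,\ell)=1$ and
$$e(j+1,\ell)=\ell\,e(j,\ell)+(\ell+1)\,e(j,\ell+1).$$
If $R$ has $\ell$ levels, then $X(N,K,R)$ consists of $\ell$ orders with $\ell$ levels above the bottom and $\ell+1$ orders with $\ell+1$ levels above the bottom. The lower bound follows by induction on $|B|$. Fullness gives the case $|B|=1$, and (ZL) with $|K|=1$ gives the step.

The space $\mathbb E_{\mathrm{Levi}}$ is full. Since $e$ is non-decreasing in its first argument, it satisfies
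$$m(X(N,K,R))=e(|N|,\ell)\le e(|N|+|K|-1,\ell)=m(\langle N\cup K,R\rangle).$$
So Theorem 6 applies. For fixed $B$, summing $m(\langle B,R\rangle)$ over all $R$ counts the orders on $(n-|B|)+(|B|-1)$ elements. Thus $t(B)=F_{n-1}$ for each of the $2^n-1$ sets $B$. ∎

**Proof of Theorem 10.** (I) implies (II) by definition. The space is full, so (II) implies (III) by Lemmas 21(c) and 23(a).

Assume (III). For each order $Q$ and each non-empty $K$ disjoint from $\operatorname{bot}(Q)$, choose a map
$$h_{Q,K}:\mathcal E[Q]\to\mathcal E[Q{\downarrow}K].$$
By (ZH), we can take it to be surjective whenever $K$ is the second level of $Q$. Given $\Psi$ and $\Phi$, let $K=[\![\Psi]\!]\setminus[\![\Phi]\!]$. Put $\Psi\sqcap\Phi=\Phi$ if $K=\emptyset$, and $\Psi\sqcap\Phi=h_{o(\Phi),K}(\Phi)$ otherwise. This defines a meet.

Let $P=o(\Psi)$, let $A$ be an input, and let $N,K$ be as in Lemma 22. For $\Phi\in\mathcal E[r(P,A)]$, this $K$ is the one used in the definition of $\Psi\sqcap\Phi$. If $K=\emptyset$, the map $\Phi\mapsto\Psi\sqcap\Phi$ is the identity on $\mathcal E[r(P,A)]=\mathcal E[c(P,A)]$.

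Otherwise, it maps $\mathcal E[r(P,A)]$ into $\mathcal E[c(P,A)]$ by Lemma 22(b). To see that it is onto, let $\langle N\cup K,R\rangle\in c(P,A)$ and $Q=\langle N,K,R\rangle$. Then $\min(\overline A,Q)=K$, so $Q\in r(P,A)$, and $h_{Q,K}$ is surjective. Lemma 21(b) yields (I). ∎

**Proof of Theorem 13.** (III) implies (ZL) and (ZH), because the sets $X(N,K,R)$ are finite. So it implies (I) by Theorems 6 and 10. Clearly (I) implies (II).

Assume (II), and let $\kappa=t(\Omega)=m(\langle\Omega\rangle)$. The space is full, so $\kappa\ge1$. By Theorem 10, (ZH) holds. Merging the first two levels repeatedly therefore gives $m(P)\ge\kappa$ for every order $P$.

Next, let $N$ be non-empty and let $K$ be a singleton disjoint from $N$. As $R$ varies, the sets $X(N,K,R)$ partition the orders with bottom $N$. Lemmas 21(c) and 23(b) thus give
$$t(N)\le t(N\cup K).\tag{2}$$
If (DP1) is in $S$, this is the sum of the inequalities for all $R$. Otherwise it is the inequality for any one $R$. Iterating (2), we obtain
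$$\kappa\le m(P)\le t(\operatorname{bot}(P))\le t(\Omega)=\kappa .$$
So $m(P)=t(\operatorname{bot}(P))=\kappa$ for all $P$. A singleton is the bottom of $F_{n-1}>1$ orders. Hence $\kappa=F_{n-1}\cdot\kappa$, and $\kappa$ is infinite.

For the last claim, let $\sqcap$ realize the Harper identity. Partition $\Omega$ into non-empty sets $K,N,W$ with $|W|=1$. Let $\Psi$ carry $\langle K,N,W\rangle$ and let $\Phi'$ carry $\langle N,W,K\rangle$. The state $\Psi\sqcap\Phi'$ has models $N\cup K$, so it carries $\langle N\cup K,W\rangle$. By Lemmas 21(b) and 23(a), it equals $\Psi\sqcap\Phi$ for some $\Phi$ carrying $\langle N,K,W\rangle$. In particular, $\Phi\ne\Phi'$.

By Lemma 23(b), both $\Phi$ and $\Phi'$ are permitted values of $\Psi\star\overline K$. By (1), there are two $S$-revisions that take these two values there and agree everywhere else. They have the same image under $\mathsf H_\sqcap$. ∎

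**Proof of Theorem 15.** The space is full. We first make two observations, both valid for revision and for contraction.

First, the beliefs obtained from a state in one step determine its order. The input $\Omega$ gives the bottom, and the inputs $\{x,y\}$ compare the other worlds. Suppose that $\circ'$ is indistinguishable from an $S$-revision or $S$-contraction $\circ$. Then the two operators give the same one-step beliefs at every state. Consequently, from any state, they lead to the same *order* after any sequence of at most two inputs.

Second, let $Q$ have at least two worlds outside its bottom. Choose $y$ in its last level, and put $D=\operatorname{bot}(Q)\cup\{y\}$. Let $Q'$ result from moving $y$ to a level of its own directly above the bottom. Then $Q'\neq Q$, and both orders lie in $r(Q,D)=c(Q,D)$.

Now suppose that $f$ satisfies (I). Let $\Psi$ carry $P$, and let $\Theta$ carry an order $Q\in r(P,A)$, where $Q\ne P$ and $Q$ has at least two worlds outside its bottom. By (1), there is an $S$-revision $\star$ with
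$$\Psi\star A=\Theta,\qquad o(\Theta\star D)=Q',\qquad o(\Theta'\star D)=Q\ \text{ for all }\Theta'\in\mathcal E[Q]\setminus\{\Theta\}.$$
Let $\star'$ be the operator indistinguishable from $\star$ that (I) provides, and let $\Theta'=\Psi\star'A$. By the first observation, $\Theta'$ carries $Q$, and
$$o(\Theta'\star D)=o(\Theta'\star'D)=o((\Psi\star A)\star D)=Q'.$$
Hence $\Theta'=\Theta$. So $\Theta$ lies in the image of $\mathcal E[c(P,A)]$ under $f(\Psi,A,\cdot)$.

It follows that $m(r(P,A))\le m(c(P,A))$ whenever every order in $r(P,A)$ differs from $P$ and has at least two worlds outside its bottom. The same argument applied to $g$ gives $m(c(P,A))\le m(r(P,A))$ whenever every order in $c(P,A)$ has these two properties.

Let $N$ and $K$ be distinct singletons. Since $n\ge4$, the first inequality applies to Lemma 23(b), and gives (2) as before. The second applies to Lemma 23(a). Summing over the orders $R$ on $\overline{N\cup K}$, we get
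$$t(N)\le t(N\cup K)=\sum_R m(\langle N\cup K,R\rangle)\le\sum_R m(\langle N,K,R\rangle)<t(N).$$
The last inequality is strict because the space is finite and the sum omits the states carrying $\langle N,\overline N\rangle$. This is a contradiction. ∎

**Proof of Theorem 16.** We use one construction for strong interdefinability in both parts. Suppose that, for all disjoint $N\neq\emptyset$ and $K$, we have a bijection $b_{N,K}$ from the states with models $N\cup K$ onto those with models $N$, where $b_{N,\emptyset}$ is the identity. Put
$$\Phi+A=b_{[\![\Phi]\!]\cap A,\ [\![\Phi]\!]\setminus A}(\Phi),\qquad \Psi\sqcap\Phi=b^{-1}_{[\![\Phi]\!],\ [\![\Psi]\!]\setminus[\![\Phi]\!]}(\Phi).\tag{3}$$
In the coordinate $(\Psi,A)$, with $P=o(\Psi)$ and $N,K$ as in Lemma 22, these act as $b_{N,K}$ and its inverse. Hence strong interdefinability holds if $b_{N,K}$ always maps $\mathcal E[c(P,A)]$ onto $\mathcal E[r(P,A)]$.

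*(I).* Repeated contraction leads to a state with models $\Omega$, and revising that state by $B$ gives models $B$. So $t(B)\ge1$ for all non-empty $B$. As $S=\emptyset$, the sets $\mathcal E[r(P,A)]$ and $\mathcal E[c(P,A)]$ consist of all states with models $N$ and $N\cup K$, respectively.

Necessity of the two conditions follows from Lemma 21(c), applied to a state with models $B$ and an input $N\subseteq B$. Conversely, the first condition gives surjections from the states with models $N\cup K$ onto those with models $N$. Using them in place of $b_{N,K}$ in (3) realizes the Levi identity, by Lemma 21(a). The second condition gives surjections in the other direction. Using them in place of $b_{N,K}^{-1}$ realizes the Harper identity. Both conditions together say that $t$ is constant, and then (3) applies with arbitrary bijections.

*(II).* If (ZE) holds, the bijections can be chosen with $o(b_{N,K}(\Phi)){\downarrow}K=o(\Phi)$. By Lemma 22, they have the required property.

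Conversely, assume interdefinability, and let $\sqcap$ realize the Harper identity. Fix disjoint non-empty $N,K$, and let $W=\overline{N\cup K}$. For an order $R$ on $W$, put
$$u(R)=m(X(N,K,R)),\qquad v(R)=m(\langle N\cup K,R\rangle).$$
For orders on $W$, write $R\sqsubseteq R'$ if $R\to_YR'$ for all $Y\subseteq W$, with the postulates read within $W$. This relation is reflexive and transitive. It is also antisymmetric, because $S\neq\emptyset$. Indeed, $R\sqsubseteq R'$ implies $R=R'$ under (DP1), ${<_R}\subseteq{<_{R'}}$ under (DP3), and ${\le_R}\subseteq{\le_{R'}}$ under (DP4).

Let $\Psi$ carry $P=\langle K,N,R\rangle$, and let $A=N\cup Y$ with $Y\subseteq W$. For a posterior order with bottom $N\cup K$, all pairs meeting $N\cup K$ satisfy (DP1), (DP3) and (DP4). Hence
$$c(P,A)=\{\langle N\cup K,R'\rangle\mid R\to_YR'\}.$$
By Lemma 22(b), $r(P,A)$ is the disjoint union of the corresponding sets $X(N,K,R')$.

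By Lemma 21 and finiteness, $\Phi\mapsto\Psi\sqcap\Phi$ is a bijection from $\mathcal E[r(P,A)]$ onto $\mathcal E[c(P,A)]$ for every $Y$. The case $Y=\emptyset$ shows that it is injective on all states with models $N$. It therefore maps the intersection of the former sets over all $Y$ bijectively onto the intersection of the latter. This gives
$$\sum_{R'\sqsupseteq R}u(R')=\sum_{R'\sqsupseteq R}v(R')\quad\text{for every }R.$$
Downward induction along $\sqsubseteq$ yields $u=v$, which is (ZE). ∎

**Proof of Corollary 18.** If (DP2) is in $S$, Theorem 13 excludes (I) and (II). Otherwise, the space of Example 17 witnesses both, by Theorem 16. ∎

**Proof of Corollary 19.** Both spaces are finite and full, so we can compare the products (1) factor by factor. In $\mathbb E_{\mathrm{tpo}}$, Theorem 10 and Lemma 21(c) show that each contraction factor is at most as large as the revision factor. Lemma 23(b) with non-empty $R$ gives a strict inequality.

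In $\mathbb E_{\mathrm{Levi}}$, the reverse inequalities hold by Proposition 8 and Lemma 21(c). For non-empty $R$, (ZL) gives $m(\langle N\cup K,R\rangle)>m(\langle N,K,R\rangle)$. So Lemma 23(a) gives a strict inequality. ∎

**Proof of Proposition 20.** The proofs of Lemmas 21–23, Proposition 3 and Theorems 6 and 10 use neither finiteness of $\Omega$ nor singleton inputs. All sets and orders formed in them are of the permitted kind. The sets $X(N,K,R)$ are still finite. In the proof of Theorem 13, singletons occur twice, and we replace both steps.

If Theorem 13(II) holds, then (ZL) and (ZH) hold by Theorems 6 and 10. Since $\langle N,K,R\rangle\in X(N,K,R)$, they give $m(\langle N\cup K,R\rangle)=m(\langle N,K,R\rangle)$. Merging levels shows that $m$ has a constant value $\kappa\ge1$. For a split where $R$ has one level, (ZL) gives $\kappa\ge3\kappa$. So $\kappa$ is infinite.

For non-injectivity, take any partition of $\Omega$ into non-empty members $K,N,W$ of the algebra. By Lemmas 21(b) and 23(b), together with (DP1), the state $\Psi\sqcap\Phi'$ again carries $\langle N\cup K,W\rangle$. The rest of the argument is unchanged. ∎
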